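\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}

\title{Best Rank-1 NMMF with KL Divergence by Separation of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the closed formula of Ghalamkari and Sugiyama for the best rank-1 non-negative multiple matrix factorization (NMMF) under the KL divergence. After one change of variables, the cost is a constant plus five divergences that have no unknown in common, and the formula makes all five vanish. The only inequality used is $\log t\le t-1$. The argument covers all non-negative weights at once, allows zero entries in the input, and determines every minimizer.
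\end{abstract}

\section{INTRODUCTION}

Data often come as several tables that share their rows or their columns. Non-negative matrix factorization (NMF) summarizes one table by a product of non-negative factors \citep{lee1999}. Non-negative multiple matrix factorization (NMMF) does so for three tables together, using a common factor wherever two of them have a common index \citep{takeuchi2013}. It includes NMF with a rectangular block of missing values as a special case.

For rank 1 and the Kullback--Leibler (KL) divergence, the best approximation of a single matrix is determined by its row and column sums \citep{ho2008}. \citet{gs2022} found a corresponding formula for NMMF and built on it their algorithm A1GM for missing data. Their proof encodes the input as a log-linear model on a poset and applies the projection theory of information geometry \citep{amari2016}. A second route comes from statistics, where the problem is known as fitting quasi-independence to an incomplete contingency table \citep{bishop1975,coons2021}. On that route one writes down a candidate, verifies that it has the same marginal sums as the data, and appeals to the theorem of \citet{birch1963}.

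Both routes pass through the principle that an optimal approximation is one that preserves marginal sums. We show that this principle can be skipped, because the cost can be minimized term by term.

The idea is to divide each shared factor by its sum and to move that sum into the unshared factor it multiplies. This removes all interaction between the unknowns. For a single matrix or tensor, such a normalization was used by \citet{huang2017}, whose argument is the closest to ours. Maximizing a likelihood over separate groups of parameters is also a classical device; see \citet{anderson1957} for missing data and \citet[Proposition~11]{duarte2021} for staged trees. What we add is the observation that both shared factors of NMMF can be normalized at the same time, and the proof that results.

Our contributions are the following:
\begin{itemize}
\item We prove Theorem~1 of \citet{gs2022} from a single identity, without quoting any result on projections, convexity, or likelihood equations.
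\item We obtain from the same identity all the minimizers, and we weaken the assumption that the three matrices are positive to the assumption that the first is non-zero.
\end{itemize}

\subsection{Notation and problem setup}

We follow the notation of \citet{gs2022}. Thus $S(\cdot)$ is the sum of all entries of a vector or matrix, and $(\bm w\otimes\bm h)_{ij}=w_ih_j$. For non-negative scalars, vectors, or matrices $A$ and $B$ of equal size, the KL divergence is
\begin{equation}\label{eq:KL}
D(A,B)=\sum_k\bigl(A_k\log A_k-A_k\bigr)+S(B)-\sum_kA_k\log B_k,
\end{equation}
where $k$ runs over the entries. As usual, $\log0=-\infty$ and $0\cdot(\pm\infty)=0$. Every term $-A_k\log B_k$ then lies in $(-\infty,+\infty]$, so logarithms of products may be split, and the terms regrouped, even when some entries vanish.

\paragraph{Rank-1 NMMF}
We are given $\X\in\mathbb R_{\ge0}^{I\times J}$, $\Y\in\mathbb R_{\ge0}^{N\times J}$, $\Z\in\mathbb R_{\ge0}^{I\times M}$ and weights $\alpha,\beta\ge0$. The problem is to minimize
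\begin{equation}\label{eq:cost}
F(\bm w,\bm h,\bm a,\bm b)=D(\X,\bm w\otimes\bm h)+\alpha D(\Y,\bm a\otimes\bm h)+\beta D(\Z,\bm w\otimes\bm b)
\end{equation}
over $\bm w\in\mathbb R_{\ge0}^I$, $\bm h\in\mathbb R_{\ge0}^J$, $\bm a\in\mathbb R_{\ge0}^N$ and $\bm b\in\mathbb R_{\ge0}^M$. We abbreviate the marginal sums of the input as
\[
r_i=\sum_j\X_{ij}+\beta\sum_m\Z_{im},\qquad
c_j=\sum_i\X_{ij}+\alpha\sum_n\Y_{nj},\qquad
y_n=\sum_j\Y_{nj},\qquad
z_m=\sum_i\Z_{im}.
\]

\section{THE SEPARATION METHOD}

Section~\ref{sec:formula} states and proves the formula. Section~\ref{sec:missing} applies it to matrices with missing values.

\subsection{The closed formula of the best rank-1 NMMF}\label{sec:formula}

\begin{theorem}[the best rank-1 NMMF]\label{th:main}
Let $\X,\Y,\Z$ be non-negative with $S(\X)>0$, and let $\alpha,\beta\ge0$. The cost \eqref{eq:cost} attains its global minimum at
\[
\bm w^*=\frac{\sqrt{S(\X)}}{S(\bm r)}\,\bm r,\qquad
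\bm h^*=\frac{\sqrt{S(\X)}}{S(\bm c)}\,\bm c,\qquad
\bm a^*=\frac{\bm y}{\sqrt{S(\X)}},\qquad
\bm b^*=\frac{\bm z}{\sqrt{S(\X)}}.
\]
\end{theorem}

Since $S(\bm r)=S(\X)+\beta S(\Z)$ and $S(\bm c)=S(\X)+\alpha S(\Y)$, these are exactly the vectors of \citet[Theorem~1]{gs2022}, where the three matrices are assumed positive. We first recall the one fact that the proof needs.

\subsubsection{Non-negativity of the divergence}\label{sec:nonneg}

We have $D(A,B)\ge0$, with equality if and only if $A=B$. It suffices to check this for scalars. Clearly $D(0,B)=B$, and $D(A,0)=+\infty$ for $A>0$. In the remaining case $D(A,B)=A(t-1-\log t)$ with $t=B/A$, and $\log t\le t-1$ with equality only at $t=1$.

\subsubsection{Derivation of the formula}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\bm w=\bm0$ or $\bm h=\bm0$, then $F=+\infty$ because $S(\X)>0$. Otherwise put
\begin{equation}\label{eq:change}
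\lambda=S(\bm w)S(\bm h),\qquad
\bm u=S(\bm h)\,\bm a,\qquad
\bm v=S(\bm w)\,\bm b,\qquad
\bm p=\frac{\bm w}{S(\bm w)},\qquad
\bm q=\frac{\bm h}{S(\bm h)}.
\end{equation}
The three approximating matrices become $\lambda\,\bm p\otimes\bm q$, $\bm u\otimes\bm q$ and $\bm p\otimes\bm v$. As $S(\bm p)=S(\bm q)=1$, their sums are $\lambda$, $S(\bm u)$ and $S(\bm v)$. Write $\doteq$ for equality up to a finite additive constant that depends only on $\X,\Y,\Z,\alpha,\beta$. Applying \eqref{eq:KL} and collecting the coefficient of each logarithm, we get
\begin{align}
F&\doteq\bigl(\lambda-S(\X)\log\lambda\bigr)
+\alpha\sum_n\bigl(u_n-y_n\log u_n\bigr)
+\beta\sum_m\bigl(v_m-z_m\log v_m\bigr)\notag\\
&\qquad-\sum_ir_i\log p_i-\sum_jc_j\log q_j\notag\\
&\doteq D\bigl(S(\X),\lambda\bigr)+\alpha D(\bm y,\bm u)+\beta D(\bm z,\bm v)
+D\bigl(\bm r,S(\bm r)\bm p\bigr)+D\bigl(\bm c,S(\bm c)\bm q\bigr).\label{eq:five}
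\end{align}
The second step is \eqref{eq:KL} again, term by term, with $S(\bm p)=S(\bm q)=1$. The five terms in \eqref{eq:five} are non-negative. They all vanish at $(\bm w^*,\bm h^*,\bm a^*,\bm b^*)$, because $S(\bm w^*)=S(\bm h^*)=\sqrt{S(\X)}$.
\end{proof}

\subsubsection{Consequences of the identity}

Since the sum in \eqref{eq:five} vanishes at the optimum, it equals the excess cost $F-\min F$ exactly. This settles uniqueness.

\begin{proposition}[all minimizers]\label{pr:unique}
If $S(\X)>0$ and $\alpha,\beta>0$, the minimizers of $F$ are precisely the tuples $(t\bm w^*,\bm h^*/t,t\bm a^*,\bm b^*/t)$ with $t>0$. The same description holds for zero weights, except that $\bm a$ is arbitrary when $\alpha=0$ and $\bm b$ is arbitrary when $\beta=0$.
\end{proposition}

The remaining hypothesis of Theorem~\ref{th:main} cannot simply be dropped.

\begin{proposition}[zero central matrix]\label{pr:zero}
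If $S(\X)=0$ while $\alpha S(\Y)>0$ and $\beta S(\Z)>0$, then $F$ has no minimizer.
\end{proposition}

Both propositions are proved in Appendix~\ref{app}. Neither is used in the proof of Theorem~\ref{th:main}.

\subsection{Rank-1 missing NMF from Theorem~\ref{th:main}}\label{sec:missing}

Suppose that the missing entries of a non-negative matrix $\mathbf T$ are \emph{grid-like}, meaning that they form a product $R\times C$ of a set of rows and a set of columns. Let $\X$, $\Y$ and $\Z$ be the submatrices of $\mathbf T$ on $R^c\times C^c$, $R\times C^c$ and $R^c\times C$. Given a rank-1 approximation, split its row factor into $\bm w$ on $R^c$ and $\bm a$ on $R$, and its column factor into $\bm h$ on $C^c$ and $\bm b$ on $C$. Its divergence over the observed entries is then \eqref{eq:cost} with $\alpha=\beta=1$. This is the reduction behind A1GM \citep{takeuchi2013,gs2022}.

Theorem~\ref{th:main} therefore shows that A1GM is exact on grid-like input whenever $S(\X)>0$, even if some observed entries are zero. By Proposition~\ref{pr:unique}, the optimal rank-1 matrix is unique, and its missing block is $\bm y\otimes\bm z/S(\X)$. For example,
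\[
\mathbf T=\begin{bmatrix}1&0&1\\1&2&3\\4&0&?\end{bmatrix}
\]
has $S(\X)=4$, $\bm r=(2,6)$, $\bm c=(6,2)$ and $\bm y=\bm z=(4)$. Its best approximation is $(\tfrac12,\tfrac32,2)\otimes(\tfrac32,\tfrac12,2)$, which fills the missing entry with $4$.

\section{COMPARISON WITH EXISTING PROOFS}

We compare our argument with the two earlier routes to the theorem that we know, and with the earlier uses of normalization. Table~\ref{tb} lists what each route requires.

\begin{table}[ht]
\centering\small
\caption{Ingredients of three proofs of the closed formula.}\label{tb}
\begin{tabular}{llll}
\toprule
Route & Source of optimality & Marginal equations & Origin of the formula\\
\midrule
Information geometry & projection theorem & four families, solved & derived\\
Marginal matching & Birch's theorem & four families, verified & supplied in advance\\
This paper & $\log t\le t-1$ & none & read off from \eqref{eq:five}\\
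\bottomrule
\end{tabular}
\end{table}

\paragraph{Information geometry}
\citet{gs2022} introduce natural and expectation parameters on a poset and characterize the rank-1 triples in these coordinates. They quote the existence and uniqueness of the $m$-projection and its conservation law, solve the conservation equations for $\alpha=\beta=1$, and then rescale to reach other weights. None of these steps occurs above. Their coordinates require positive input, which they list as a limitation of the method.

\paragraph{Marginal matching}
For positive weights, after absorbing the weights into $\Y$ and $\Z$ and normalizing, the fitted values are a special case of the clique formula of \citet[Theorem~5.4]{coons2021}. Their Example~2.5 is the case $I=J=2$, $N=M=1$. Their theorem covers many more patterns, so the fair comparison is with its proof specialized to NMMF. That proof has three steps: produce the candidate, verify four families of marginal identities, and show that matching marginals imply global optimality. The last step is Birch's theorem. Its short proof, through the Pythagorean identity for $D$, already uses both of our ingredients, namely splitting the logarithms and $D\ge0$. Our proof is thus comparable to that last step alone. The substitution \eqref{eq:change} replaces the other two, and the formula is found by equating the two arguments of each divergence in \eqref{eq:five}.

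\paragraph{Normalization}
\citet[Theorem~2]{huang2017} treat a single complete array, which for matrices is the case $N=M=0$. They normalize the factors and then solve the Karush--Kuhn--Tucker conditions of the resulting convex problem. The variables $\lambda,\bm p,\bm q$ in \eqref{eq:change} are theirs. The variables $\bm u,\bm v$ extend the device to shared factors, and writing each piece as a divergence removes the need for multipliers and for a separate analysis of the boundary. In the language of \citet{duarte2021}, and up to total mass, \eqref{eq:change} presents the model as a staged tree that picks one of the three matrices, then a row, then a column. Our proof does not rely on this interpretation.

\section{CONCLUSION}

We have proved the closed formula of the best rank-1 NMMF by writing the cost as a constant plus five divergences that can be made zero simultaneously. The same identity gives the excess cost of a factorization and the set of all minimizers, and it extends the guarantee for A1GM to data containing zeros.

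The separation depends on the rank being 1, so that the logarithms split, and on the way the factors are shared. No rational formula exists for arbitrary patterns of missing values: by \citet[Theorem~1.3]{coons2021}, the fitted values are rational functions of generic data exactly when every cycle of length at least six in the bipartite graph of observed entries has at least two chords.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{pr:unique}]
A tuple is a minimizer if and only if $\bm w,\bm h\ne\bm0$ and all five terms of \eqref{eq:five} vanish. By Section~\ref{sec:nonneg}, the first, fourth and fifth terms vanish exactly when
\[
S(\bm w)S(\bm h)=S(\X),\qquad \bm p=\bm r/S(\bm r),\qquad \bm q=\bm c/S(\bm c).
\]
With $t=S(\bm w)/\sqrt{S(\X)}$, this says that $\bm w=t\bm w^*$ and $\bm h=\bm h^*/t$. The second term then vanishes exactly when $\alpha=0$ or $\bm a=\bm y/S(\bm h)=t\bm a^*$. The third vanishes exactly when $\beta=0$ or $\bm b=\bm z/S(\bm w)=\bm b^*/t$.
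\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:zero}]
Positive vectors have finite cost, so a minimizer would have finite cost too. Since $\alpha S(\Y)>0$ and $\beta S(\Z)>0$, this forces $\bm h\ne\bm0$ and $\bm w\ne\bm0$. The first term of \eqref{eq:cost} is then $S(\bm w)S(\bm h)>0$. Replacing $(\bm w,\bm b)$ by $(\bm w/2,2\bm b)$ halves this term and leaves the other two unchanged, which contradicts minimality.
\end{proof}

\end{document}
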